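\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Min-Sum Belief Propagation for Generalized Min-Cost\\ Network Flow with Arbitrary Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min-Sum Belief Propagation is known to solve a Generalized Min-Cost Network Flow problem with a unique optimum when the network is ratio-balanced, that is, when no cycle creates or destroys flow.

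We extend this result to arbitrary gains. The unmodified algorithm converges geometrically to the optimum under a condition that holds for every ratio-balanced instance with a unique optimum and, on an arbitrary network, for all costs outside finitely many hyperplanes. The rate we obtain is attained, and uniqueness of the optimum alone is not sufficient. We also characterize the matrices with at most two nonzero entries per column for which the algorithm solves all bounded linear programs with generic costs.
\end{abstract}

\section{INTRODUCTION}

Belief Propagation (BP) is a family of distributed algorithms for inference and optimization in graphical models \cite{pearl,wj}. Its Min-Sum version is dynamic programming when the model is a tree. On a graph with cycles it may oscillate or settle on a wrong answer, so its correctness has to be established separately for each class of problems.

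Several classes of linear programs have been treated in this way. BP finds a unique maximum weight bipartite matching \cite{bss}, and on general graphs its success is governed by the integrality of the matching relaxation \cite{bbcz,smw}. Gamarnik, Shah and Wei \cite{gsw} proved that BP finds a unique min-cost flow in pseudo-polynomial time, and \cite{bcmr} gives a smoothed analysis. Further criteria cover packing and covering problems with zero-one matrices \cite{eh}, and binary models with an integral optimum and an exchange property \cite{ps}. There are also results for diagonally dominant convex objectives \cite{mvr} and for quadratic flow problems \cite{rt}.

The closest work is that of Riazanov, Maximov and Chertkov \cite{rmc} on the Generalized Min-Cost Network Flow problem (GMNF), where an edge multiplies the flow passing through it by a gain. They showed that BP reaches a unique optimum in finitely many iterations if the network is \emph{ratio-balanced}: the gains multiply to one around every cycle. Such a network becomes an ordinary one after rescaling rows and columns \cite{gk}. We know of no convergence theorem for BP on linear flow problems whose cycles have arbitrary gains.

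In this paper we prove such a theorem. Theorem~\ref{main} replaces ratio balance by a weaker condition, which only excludes a certain coincidence among the costs, and bounds the error after $N$ iterations by
\[
\|\hat x^N-x^*\|_\infty\le N^{N_0}\rho^{\,N-N_0}.
\]
Here $N_0$ is polynomial in the size and a condition number of the instance, and $\rho<1$ is given explicitly by cycle gains. On ratio-balanced networks $\rho=0$, so the finite convergence of \cite{rmc} is a special case. Proposition~\ref{sharp} shows that the rate cannot be improved and that the condition cannot be dropped. Theorem~\ref{signs} treats coefficients of arbitrary signs.

The proofs in \cite{gsw,rmc} improve the flow on the computation tree along one long augmenting path. With gains, the terms in the cost of such a path have exponentially different weights, and this argument breaks down. We study the dual prices on the tree instead. A comparison argument traps them near optimal prices of the original problem. It follows that an error can travel along only polynomially many paths, and that it grows exponentially along each of them. The capacities then force the error to be small. The tools we borrow are the computation tree lemma \cite{gsw}, the lifting of optimality conditions to the tree \cite{bbcz,rt}, submodular comparison \cite{topkis}, Hoffman's error bound \cite{hoffman}, and the doubling construction of \cite{hochbaum}.

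\section{GENERALIZED MIN-COST NETWORK FLOW}

\subsection{Problem statement}

Let $G=(V,E)$ have $n$ vertices and $m$ edges, and let $E_v$ be the set of edges at $v$. The column of the matrix $A=(a_v^e)$ belonging to an \emph{ordinary} edge $e=(v,w)$ has exactly two nonzero entries, $a_v^e>0$ and $a_w^e<0$. We allow parallel edges. We also allow \emph{half-edges}, whose columns have one nonzero entry, so that slack variables are covered. For finite capacities $u_e\ge0$ the problem is
\begin{equation}\tag{GMNF}\label{GMNF}
\begin{aligned}
&\text{minimize} && \sum_{e\in E}c_ex_e\\
&\text{subject to} && \sum_{e\in E_v}a_v^ex_e=f_v\quad(v\in V),\qquad 0\le x_e\le u_e\quad(e\in E).
\end{aligned}
\end{equation}
Unless stated otherwise, we assume that it has a unique optimal solution $x^*$.

\subsection{Definitions and properties}

The \emph{residual network} $G(x^*)$ has an arc $b=(e,+1)$ of capacity $u_b=u_e-x_e^*$ whenever $x_e^*<u_e$, and an arc $b=(e,-1)$ of capacity $u_b=x^*_e$ whenever $x_e^*>0$. An edge with both arcs is \emph{free}, and so are its arcs. The arc $b=(e,s)$ has cost $c_b=sc_e$. Its column $(sa_v^e)_v$ has an entry $\alpha_b>0$ at the \emph{tail} and an entry $-\beta_b<0$ at the \emph{head}. The missing end of a half-edge is called the \emph{ground}. It is not in $V$, its coefficient $\alpha_b$ or $\beta_b$ is taken to be $1$, and its price is always $0$.

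For prices $p\in\mathbb R^V$, the reduced costs of an edge $e$ and of an arc $b=(e,s)$ from $v$ to $w$ are
\[
r_e(p)=(c+A^{\mathsf T}p)_e,\qquad r_b(p)=s\,r_e(p)=c_b+\alpha_bp_v-\beta_bp_w .
\]
An edge or arc is \emph{tight} for $p$ if its reduced cost is zero. By complementary slackness, the set of optimal prices is
\[
\Pi=\{p:\ r_b(p)\ge0\text{ for all arcs }b\}.
\]

The \emph{gain} $\gamma$ of a directed walk is the product of $\beta_b/\alpha_b$ over its arcs. A \emph{cycle} has distinct vertices of $V$ and distinct edges, so the two arcs of a free edge do not form a cycle. A \emph{component} is a strongly connected component of $G(x^*)$ with the ground removed. It is \emph{balanced} if all its directed cycles have gain $1$. An edge or arc is \emph{inside} a component if it has two ends there.

\begin{definition}
A \emph{tie} is a connected subgraph of ordinary edges, with more edges than vertices, all of whose edges are tight for one price vector $p\in\mathbb R^V$. An instance is \emph{regular} if its optimum is unique and no tie lies inside an unbalanced component.
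\end{definition}

In a ratio-balanced network all components are balanced, so there regularity just means uniqueness.

\begin{definition}
A directed cycle of $G(x^*)$ is \emph{critical} if all its arcs are tight for one $p\in\Pi$. We put
\[
\rho=\max_{C\text{ critical}}\ \min\{\gamma(C),1/\gamma(C)\}^{1/|C|},
\]
and $\rho=0$ if no cycle is critical.
\end{definition}

Fix a condition number $\Delta\ge2$ with the following properties. Every nonzero minor of the matrix obtained by appending the row $c^{\mathsf T}$ to $A$ has absolute value in $[1/\Delta,\Delta]$. Moreover, $u_e\le\Delta$ for all edges and $u_b\ge1/\Delta$ for all arcs. Set
\[
M=(n+m)\Delta,\quad H=n\Delta^2,\quad \delta=\frac1{2(n+1)\Delta^2},\quad \mu=\frac1{m\Delta^2},\quad \bar\rho=1-\frac1{n\Delta^3}.
\]
We write $\poly$ for a nonnegative quantity bounded by $M^\kappa$, where $\kappa$ is an absolute constant. We also write $x^+=\max\{x,0\}$ and $0^0=1$, and use $\vee,\wedge$ for the pointwise maximum and minimum.

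The first lemma is a standard quantitative form of Farkas' lemma and of Hoffman's bound \cite{hoffman}.

\begin{lemma}\label{hoff}
Consider a system of inequalities of the form $\pm r_e(\cdot)\ge0$, and let $p$ violate each of them by at most $\varepsilon$.
\begin{enumerate}
\item[(a)] If $\varepsilon\le\delta$, the system has a solution.
\item[(b)] If the system has a solution, it has one within $\ell_\infty$-distance $H\varepsilon$ of $p$. This also holds for arbitrary right-hand sides.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the system as $Qp'\ge h$. If it is infeasible, there is $\lambda\ge0$ with $Q^{\mathsf T}\lambda=0$ and $h^{\mathsf T}\lambda=1$. A basic such $\lambda$ has at most $n+1$ nonzero entries, each at most $\Delta^2$ by Cramer's rule. Then $1=\lambda^{\mathsf T}(h-Qp)\le(n+1)\Delta^2\varepsilon$, which proves (a).

By duality, the distance in (b) equals $\max\{\lambda^{\mathsf T}(h-Qp):\lambda\ge0,\ \|Q^{\mathsf T}\lambda\|_1\le1\}$. Keeping $Q^{\mathsf T}\lambda$ fixed, we may take a maximizer that is basic. It has at most $n$ nonzero entries, each at most $\Delta^2$.
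\end{proof}

\begin{lemma}\label{basic}
\leavevmode
\begin{enumerate}
\item[(a)] A simple directed path in $V$ has gain in $[\Delta^{-2},\Delta^2]$. A directed cycle $C$ of gain $\gamma\ne1$ satisfies $\min\{\gamma,1/\gamma\}\le1-\Delta^{-3}\le\bar\rho^{\,|C|}$.
\item[(b)] A directed cycle that is tight for some price vector has gain different from $1$. In particular, $\rho\le\bar\rho$. The columns of the free edges are linearly independent.
\item[(c)] There is $\pi\in\Pi$ with $\|\pi\|_\infty\le2H\Delta$ and $r_b(\pi)\ge\mu$ for every non-free arc $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a path, $\prod\alpha_b$ and $\prod\beta_b$ are absolute values of triangular minors. For a cycle, each product is therefore at most $\Delta^2$, and their difference is a minor up to sign. The last inequality is Bernoulli's, since $|C|\le n$.

(b) A directed cycle of gain $1$ carries a positive circulation. If the cycle is tight, this circulation has cost zero, and adding a small multiple of it to $x^*$ contradicts uniqueness. The free columns are independent because $x^*$ is a vertex of the feasible polytope.

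(c) Every solvable linear program has a strictly complementary pair of optimal solutions \cite{gt}. As $x^*$ is unique, this gives $\sup_\Pi r_b>0$ for each non-free arc $b$. If the supremum is finite, it is attained on a minimal face of $\Pi$. On that face a set of edges is tight whose columns form a basis for the span of the columns of all arcs. By the Schur complement formula, the value of $r_b$ there is a ratio of two minors up to sign, so it is at least $\Delta^{-2}$.

Thus the system $p\in\Pi$, $r_b(p)\ge\Delta^{-2}$ is feasible. The zero vector violates it by at most $2\Delta$, so Lemma~\ref{hoff}(b) gives a solution of norm at most $2H\Delta$. Average these solutions over the at most $m$ non-free arcs. If there are none, apply Lemma~\ref{hoff}(b) to $\Pi$ itself.
\end{proof}

The vector $\pi$ is fixed from now on.

\section{BELIEF PROPAGATION ALGORITHM FOR GMNF}

\subsection{Min-Sum algorithm}

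Let $\phi_e(z)=c_ez$ for $0\le z\le u_e$, and $\phi_e(z)=+\infty$ otherwise. Starting from $m^0_{e\to v}\equiv0$, the algorithm computes
\begin{align*}
m^t_{v\to e}(z)&=\min\Big\{\sum_{e'\in E_v\setminus e}m^t_{e'\to v}(z_{e'}):\ z_e=z,\ \sum_{e'\in E_v}a_v^{e'}z_{e'}=f_v\Big\},\\
m^{t+1}_{e\to v}(z)&=\phi_e(z)+m^t_{w\to e}(z).
\end{align*}
Here $w$ is the other end of $e$, and the last term is absent for a half-edge. The estimate $\hat x_e^N$ is any minimizer of the belief
\[
\phi_e(z)+\sum_{v:\,e\in E_v}m^N_{v\to e}(z).
\]
These are the message updates of \cite{gsw,rmc}. The belief counts $\phi_e$ exactly once, as the computation tree lemma requires. (The formula printed in \cite{rmc} adds $\phi_e$ to two messages that already contain it.)

\subsection{Computation trees}

The computation tree $T=T^N_{e_0}$ starts with a copy of the edge $e_0$, called the root, whose ends have level $0$. Each vertex of level less than $N$ is given exactly one copy of every edge at the vertex it represents. New ordinary edges lead to new vertices of the next level. A vertex of $T$ is \emph{interior} if it has copies of all its edges; this includes all vertices of level less than $N$. Let $T(k)$ be the set of vertices of level at most $k$.

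Copies inherit all data, including $x^*$ and the residual arcs, and we regard a vector indexed by $V$ as a function on $T$. The \emph{tree problem} is \eqref{GMNF} on $T$ with balance constraints at interior vertices only. It is feasible, since $x^*$ lifts to it.

\begin{lemma}[\cite{gsw,rmc}]\label{tree}
The tree problem has an optimal solution $y$ whose value at the root is $\hat x^N_{e_0}$.
\end{lemma}

Indeed, the updates are the dynamic programming recursion on $T$, so the belief at $z$ is the least cost of a tree solution with root value $z$.

Fix such a $y$. For an arc $b=(e,s)$ of $T$ put $d_b=(s(y_e-x_e^*))^+$, and call $b$ \emph{active} if $d_b>0$. At most one arc of each edge is active. The vector $d$ minimizes $\sum c_bd_b$ subject to $0\le d_b\le u_b$ and
\begin{equation}\label{bal}
\sum_{b\text{ into }v}\beta_bd_b=\sum_{b\text{ out of }v}\alpha_bd_b\qquad(v\text{ interior}).
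\end{equation}
The dual problem is to minimize
\[
D(p)=\sum_{b\text{ in }T}u_b\,(-r_b(p))^+
\]
over prices $p$ on $T$ that vanish at non-interior vertices. Every minimizer satisfies
\begin{equation}\label{cs}
d_b>0\ \Rightarrow\ r_b(p)\le0,\qquad d_b<u_b\ \Rightarrow\ r_b(p)\ge0 .
\end{equation}
Each term of $D$ is a convex function of $\beta_bp_w-\alpha_bp_v$, and is therefore submodular \cite{topkis}:
\begin{equation}\label{sub}
D(p\vee z)+D(p\wedge z)\le D(p)+D(z).
\end{equation}
This remains true if terms are omitted or a linear function is added.

\begin{lemma}\label{bounded}
The dual problem has a minimizer $p$ with $\|p\|_\infty\le\Delta^2$.
\end{lemma}

\begin{proof}
Form the function $\sum u_b(-r_b(P))^+$ on $G(x^*)$ and minimize it over $P\ge0$. Some minimizer $P$ is determined by $n$ independent equations of the form $P_v=0$ or $r_e(P)=0$, so $0\le P\le\Delta^2$. At $P$ there is a nonnegative subgradient, which is a sum of subgradients of the individual terms. Copying these to $T$ gives a subgradient of $D$ at $P$ that is nonnegative at interior vertices.

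Let $p$ be any dual minimizer. The function $(p\vee P)-P$ is nonnegative and supported on interior vertices, so $D(p\vee P)\ge D(P)$. By \eqref{sub}, $p\wedge P$ is also a dual minimizer. The symmetric argument with the orthant $P\le0$ then truncates it from below.
\end{proof}

Fix this $p$ and put $q=p-\pi$. Then $|q|\le B:=\Delta^2+2H\Delta$. By \eqref{cs}, every active arc $b$ from $v$ to $w$ satisfies
\begin{equation}\label{grow}
\beta_bq_w\ge\alpha_bq_v+r_b(\pi).
\end{equation}

\subsection{Prices and errors on the tree}

In this subsection the instance is regular and $k<N$. Put $\theta=\delta/(2\Delta)$.

\begin{definition}
A \emph{cap} for a component $K$ on $T(k)$ is a vector $\pi^K\in\mathbb R^K$ such that
\begin{itemize}
\item $0\le\pi^K-\pi\le B\Delta^2$ on $K$, and $r_b(\pi^K)\ge0$ for all arcs inside $K$;
\item $p\le\pi^K+\theta$ at all copies in $T(k)$ of vertices of $K$.
\end{itemize}
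On a capped component write $\pi^t=(1-t)\pi+t\pi^K$. A number $\varrho\in[0,\bar\rho]$ is \emph{admissible} for a family of caps if
\[
\min\{\gamma(C),1/\gamma(C)\}\le\varrho^{|C|}
\]
for every directed cycle $C$ in a capped component such that, for some $t\in[0,1]$, all arcs of $C$ satisfy $0\le r_b(\pi^t)\le\delta$.
\end{definition}

By Lemmas~\ref{hoff}(a) and~\ref{basic}, $\bar\rho$ is always admissible. If all caps are restrictions of one vector of $\Pi$, then $\rho$ is admissible. Indeed, in that case $\pi^t\in\Pi$, and Lemma~\ref{hoff}(a), applied to the inequalities of $\Pi$ together with $r_b\le0$ on $C$, shows that $C$ is critical.

Caps will be built from the vectors $P^j\in\mathbb R^V$, where $P^j_v$ is the maximum of $\pi_v$ and the values of $p$ at the copies of $v$ in $T(j)$. These vectors are nondecreasing in $j$, and $\pi\le P^j\le\pi+B$. We use the following observation.
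\begin{itemize}
\item[(R)] If $r_b(P^j)\ge-\theta/H$ on a set of arcs, then some $\pi^+\ge\pi$ with $\|\pi^+-P^j\|_\infty\le\theta$ has $r_b(\pi^+)\ge0$ on that set.
\end{itemize}
To see this, take the maximum of $\pi$ and the vector given by Lemma~\ref{hoff}(b). Each inequality $r_b\ge0$ is preserved under maxima. If the set in (R) contains all arcs inside $K$, then $\pi^+$ restricts to a cap for $K$ on $T(j)$.

We first show that caps force errors to be small.

\begin{lemma}\label{decay}
There is $J=\poly$ with the following property. Let $b_0$ be an active arc with head $v_0\in T(k-\ell)$, where $\ell\ge0$, and suppose $\beta_{b_0}q_{v_0}\ge\mu/2$. Suppose that the component of $v_0$ and all components reachable from it have caps on $T(k)$, for which $\varrho$ is admissible. Then
\[
d_{b_0}\le F_\varrho(\ell):=(M+\ell)^J\varrho^{(\ell-J)^+}.
\]
\end{lemma}

\begin{proof}
Consider a directed path of active arcs $b_1,\dots,b_\ell$ from $v_0$, with heads $v_1,\dots,v_\ell$. By \eqref{grow}, $q$ stays positive along active arcs, so no such path, of any length, reaches the ground. The path lies in $T(k)$. Its projection to $G$ is non-backtracking, meaning that it never uses an edge twice in succession.

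If $i=0$ or $b_i$ is non-free, then $q_{v_i}\ge\mu/(2\Delta)$. For such $i$ and all $j\ge i$, \eqref{grow} gives
\begin{equation}\label{low}
\gamma(b_{i+1}\cdots b_j)\ge q_{v_i}/q_{v_j}\ge\mu/(2\Delta B).
\end{equation}

\emph{Step 1: the path splits into few nearly tight pieces.} The path visits each component $K$ in at most one stretch. On that stretch let $t_i$ be the largest $t\in[0,1]$ with $\pi^t_{v_i}\le p_{v_i}$. The definition of a cap gives $0\le p_{v_i}-\pi^{t_i}_{v_i}\le\theta$. Since $r_{b_i}(p)\le0\le r_{b_i}(\pi^t)$, the inequality $\pi^t\le p$ passes from $v_{i-1}$ to $v_i$. Hence $t_i$ is nondecreasing.

Divide $[0,1]$ into $I=\lceil B\Delta^2/\theta\rceil$ equal intervals. Deleting fewer than $nI$ arcs splits the path into at most $nI$ pieces, on each of which both the component and the interval containing $t_i$ are constant. Let $t$ be the left end of this interval. Then $0\le p-\pi^t\le2\theta$ on the piece, so each of its arcs satisfies
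\[
0\le r_b(\pi^t)\le r_b(p)+2\theta\beta_b\le\delta .
\]
By Lemma~\ref{hoff}(a), all edges in the projection of the piece are tight for one price vector.

If the projection is not a simple path, it contains a directed cycle $C$, and $\gamma(C)\ne1$ by Lemma~\ref{basic}(b). Then $K$ is unbalanced, so by regularity $C$ is the only cycle among the edges of the projection. A non-backtracking walk in a connected graph with one cycle cannot reverse direction on the cycle, and cannot return to the cycle after leaving it. Thus every piece consists of consecutive complete turns around at most one cycle and fewer than $3n$ other arcs.

\emph{Step 2: there are few turns around a cycle of gain less than one.} Suppose a piece makes $s\ge1$ turns around $C$, where $\gamma(C)<1$. If $C$ has a non-free arc, \eqref{low} gives $\gamma(C)^{s-1}\ge\mu/(2\Delta B)$.

Otherwise, let $v_i$ be the head of the last non-free arc before these turns, or $v_0$ if there is none. From $v_i$ to the end of the turns the projection uses only free edges. Their columns are independent, so $C$ is the only cycle among them. This part of the walk therefore consists of a simple path, at least $s$ turns, and a partial turn. Its gain is at most $\Delta^4\gamma(C)^s$, and \eqref{low} applies to it.

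In both cases $\gamma(C)^{s-1}\ge\mu/(2\Delta^5B)$. Lemma~\ref{basic}(a) now gives $s\le1+\Delta^3\ln(2\Delta^5B/\mu)=\poly$.

\emph{Step 3: counting.} By Steps 1 and 2, the projection of the path is a concatenation of at most $J_1=\poly$ blocks. Each block is either a single arc or a repetition of a cycle $C$ with $1/\gamma(C)\le\varrho^{|C|}$. Hence the reciprocal gain of the path is at most $\Delta^{2J_1}\varrho^{(\ell-J_1)^+}$. (If $\varrho=0$, no path with $\ell>J_1$ exists.)

A block is specified by at most $n$ arcs and a number of repetitions, and a path from $v_0$ is determined by its projection. So there are at most $((2m+1)^n(\ell+1))^{J_1}$ paths. Applying \eqref{bal} $\ell$ times, we obtain
\[
\beta_{b_0}d_{b_0}\le\sum_{b_1\cdots b_\ell}\frac{\beta_{b_\ell}d_{b_\ell}}{\gamma(b_1\cdots b_\ell)}
\le\Delta^2\big((2m+1)^n(\ell+1)\Delta^2\big)^{J_1}\varrho^{(\ell-J_1)^+}.
\]
The lemma follows with $J=(n+3)J_1+3$.
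\end{proof}

The next lemma constructs the caps, one component at a time.

\begin{lemma}\label{cap}
If all other components reachable from $K$ have caps on $T(k)$, then $K$ has a cap on $T(k-\poly)$.
\end{lemma}

\begin{proof}
If $K$ is balanced, every closed directed walk in it has gain $1$. Hence there is $h>0$ on $K$ with $\alpha_bh_v=\beta_bh_w$ for every arc $b$ from $v$ to $w$ inside $K$. By Lemma~\ref{basic}(a) we can normalize it so that $1\le h\le\Delta^2$. Then $\pi+Bh$ is a cap.

Now let $K$ be unbalanced, and set
\[
\zeta=\frac{\theta}{H\Delta},\quad \tau=\frac{\delta}{2\Delta B},\quad \varepsilon=\frac{\zeta}{2n^2B},\quad
\eta=\frac{\tau\zeta}{8n^2m\Delta^2},\quad R=\Big\lceil\frac{16n\Delta^2B}{\zeta}\Big\rceil .
\]
The first four numbers are less than $1$. Their reciprocals and $R$ are $\poly$.

\emph{Step 1: little flow leaves $K$ where the price is high.} Choose $\ell_0=\poly$ with $m\Delta F_{\bar\rho}(\ell_0)\le\varepsilon$, and put $k_0=k-\ell_0-1$. Call a copy $v\in T(k_0)$ of a vertex of $K$ \emph{high} if $q_v>0$.

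Let $b$ be an active arc out of a high vertex, and suppose that $b$ is not a copy of an arc inside $K$. By \eqref{grow}, its head $w$ is not the ground. So $b$ joins different components and is non-free, and \eqref{grow} gives $\beta_bq_w\ge\mu$. Lemma~\ref{decay} yields $d_b\le F_{\bar\rho}(\ell_0)$. By \eqref{bal}, every high $v$ therefore satisfies
\[
g_v:=\sum_{b\text{ into }v}\beta_bd_b-\sum_{b\text{ out of }v}\alpha_bd_b\le\varepsilon ,
\]
where the sums run only over copies of arcs inside $K$.

Let $D_K$ be the part of $D$ formed by these copies. Put $\En(z)=D_K(z)-\varepsilon\sum_vz_v$, with the sum over copies of vertices of $K$. By \eqref{cs}, $g$ is a subgradient of $D_K$ at $p$. Consequently
\begin{equation}\label{subsol}
\En(z)\ge\En(p)\quad\text{if $z\le p$ and $z$ differs from $p$ only at high vertices.}
\end{equation}

\emph{Step 2: a local improvement.} Take $j\le k_0$ and write $P=P^j$. Let $\bar D(P)=\sum u_b(-r_b(P))^+$, summed over the arcs of $G(x^*)$ inside $K$. If $\bar D(P)<\zeta$, these arcs have $r_b(P)\ge-\Delta\zeta=-\theta/H$, and (R) gives a cap on $T(j)$.

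Assume therefore that $\bar D(P)\ge\zeta$, and put $P'=P-\tau(P-\pi)$. Since $\bar D$ is convex and $\bar D(\pi)=0$, we have $\bar D(P)-\bar D(P')\ge\tau\zeta$.

Let $Z$ be the set of edges inside $K$ with $|r_e(P)|\le\delta$. By Lemma~\ref{hoff}(a) and regularity, each connected part $S$ of the undirected graph $(K,Z)$ has at most one cycle. Replacing $P$ by $P'$ at one or both ends of an edge changes its reduced cost by at most $2\Delta\tau B=\delta$. For an edge outside $Z$ the sign of the reduced cost is thus unchanged, and the effects of its two ends on $\bar D$ are additive. Hence, if $\sigma_S$ is the decrease of $\bar D$ when the replacement is made on $S$ alone, then $\sum_S\sigma_S\ge\tau\zeta$. Fix $S$ with $\sigma_S\ge\tau\zeta/n$.

We unwrap $S$ into a finite tree $W$, labelled by vertices and edges of $G$. If $S$ is a tree, let $W=S$ and $R'=1$. Otherwise delete an edge $e$ of its cycle, take $R'=R$ copies of the remaining spanning tree, and chain them together by $R-1$ copies of $e$. Attach the missing edges at all vertices of $W$, as in a computation tree, and let $\partial W$ be the set of new endpoints. Let $\En_W$ be formed like $\En$, from the terms that involve a vertex of $W$.

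Replace $P$ by $P'$ on $W$. If $S$ is a tree, the arc terms of $\En_W$ decrease by $\sigma_S$. Otherwise they decrease by $R\sigma_S$ up to one correction: in place of one copy of $e$ with both ends changed, there are two copies with one end changed. This correction is at most $4\Delta^2\tau B\le R\tau\zeta/(4n)$. In both cases the linear term increases by at most $\varepsilon R'n\tau B=R'\tau\zeta/(2n)$. Altogether $\En_W$ decreases by at least
\[
R'\tau\zeta/(4n)\ge|W|\,\tau\zeta/(4n^2).
\]

Consider the functions $z$ with $\pi\le z\le P$ on $W$ and $z=P$ on $\partial W$. Among those minimizing $\En_W$, choose one with the largest sum of coordinates. As $\En_W$ is $2m\Delta^2$-Lipschitz in each coordinate, some $w\in W$ has $z_w\le P_w-\eta$.

\emph{Step 3: comparison.} Let $\bar w\in K$ be the label of $w$, and let $w'$ be any copy of $\bar w$ in $T(j-nR)$. Since $|W|\le nR$, there is a label-preserving embedding of $W\cup\partial W$ into $T(j)$ that sends $w$ to $w'$. On its image $p\le P$.

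The function $p\wedge z$ differs from $p$ only at vertices of $W$ where $p>z\ge\pi$, and these are high. So $\En_W(p\wedge z)\ge\En_W(p)$ by \eqref{subsol}, and then $\En_W(p\vee z)\le\En_W(z)$ by \eqref{sub}. The function $p\vee z$ obeys the constraints imposed on $z$, so the choice of $z$ forces $p\vee z=z$. Thus $p_{w'}\le z_w$. Since $w'$ was arbitrary and $z_w\ge\pi_{\bar w}$, we conclude that
\[
P^{j-nR}_{\bar w}\le P^j_{\bar w}-\eta .
\]

Apply Steps 2 and 3 to $j=k_0,\ k_0-nR,\ k_0-2nR,\dots$. Each coordinate of $P^j$ moves monotonically in an interval of length $B$, so there are at most $nB/\eta$ such drops. Hence a cap is obtained for some $j\ge k_0-n^2RB/\eta$.
\end{proof}

Replacing $(A,f,p,\pi)$ by $(-A,-f,-p,-\pi)$ reverses all arcs and inverts all gains. It preserves $x^*$, $y$, the reduced costs, regularity, $\Delta$ and $\rho$. We call the result the \emph{mirror instance}, and we call its caps \emph{floors}.

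\begin{lemma}\label{error}
There is $J'=\poly$ with the following property. Suppose that every component has a cap and a floor on $T(k)$, and that $\varrho$ is admissible for both families. Then for $\ell\ge0$ every edge $e$ of $T$ with its ends in $T(k-\ell)$ satisfies
\[
|y_e-x_e^*|\le(M+\ell)^{J'}\varrho^{(\ell-J')^+}.
\]
\end{lemma}

\begin{proof}
Write $\xi_e=|y_e-x^*_e|$. Let $e$ be non-free with $\xi_e>0$, and let its active arc $b$ go from $v$ to $w$. By \eqref{grow}, one of $\beta_bq_w$ and $-\alpha_bq_v$ is at least $\mu/2$, and the corresponding end is not the ground. Lemma~\ref{decay}, applied to the instance or to its mirror, gives $\xi_e\le F_\varrho(\ell)$.

Now let $e$ be free, and let $S$ be the connected part of the free edges of $G$ containing its image, which we also denote by $e$. By linear independence, either $S$ is a tree with at most one half-edge, or $S$ has exactly one cycle and no half-edge. If $e$ is not on a cycle, choose an end $v_0$ of $e$ whose side of $S-e$ is a tree without half-edges. If $e$ is on a cycle, both orientations of that cycle are tight for $\pi$. One of them, $C$, then has $1/\gamma(C)\le\varrho^{|C|}$, and we let $v_0$ be the head of $e$ in $C$.

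Consider the non-backtracking walks of free edges that continue $e$ beyond $v_0$. They meet no free half-edge. Each consists of complete turns around $C$, if any, followed by a simple path. So there are at most $n$ such walks of each length $j$, and each has reciprocal gain at most $\Delta^2\varrho^{(j-n)^+}$.

At an interior vertex $v$, every incident edge $e'$ satisfies $|a_v^{e'}|\xi_{e'}\le\sum_{e''\ne e'}|a_v^{e''}|\xi_{e''}$. Iterate this $\ell$ times along the walks above, using the bound already proved whenever a non-free edge appears. We obtain
\[
\frac{\xi_e}{\Delta}\le\sum_{j=0}^{\ell-1}n\Delta^2\varrho^{(j-n)^+}\,m\Delta\,F_\varrho(\ell-j-1)+n\Delta^4\varrho^{(\ell-n)^+}.
\]
In every term the total exponent of $\varrho$ is at least $(\ell-J-n-1)^+$. Hence $J'=J+n+8$ suffices.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{main}
There is an absolute constant $\kappa$ such that the following holds with $N_0=\lceil((n+m)\Delta)^\kappa\rceil$. For every regular instance of \eqref{GMNF}, every $N>N_0$, and every choice of minimizers of the beliefs,
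\[
\|\hat x^N-x^*\|_\infty\le N^{N_0}\rho^{\,N-N_0},\qquad\text{where }\rho\le1-\frac1{n\Delta^3}.
\]
If no cycle is critical, then $\hat x^N=x^*$ for all $N>N_0$. This includes every ratio-balanced instance with a unique optimum.
\end{theorem}

\begin{proof}
Fix $e_0$, and let $T$, $y$ and $p$ be as above. Order the components so that each comes after all others reachable from it. Starting from $k=N-1$, apply Lemma~\ref{cap} to them in this order, and do the same for the mirror instance. The losses in depth add up over at most $n$ components. So all components have caps and floors on $T(k_1)$, where $k_1=N-\poly$.

Lemma~\ref{error} with $\varrho=\bar\rho$ gives $k_2=N-\poly$ such that $|y_e-x_e^*|<1/\Delta$ for all edges with their ends in $T(k_2)$. The arcs of these edges have $d_b<u_b$, and hence $r_b(p)\ge0$ by \eqref{cs}.

We now improve the rate from $\bar\rho$ to $\rho$. Let $j\le k_2$, and let $b$ be an arc of $G(x^*)$ from $v$ to $w\in V$. Each copy of $w$ in $T(j-1)$ is the head of a copy of $b$ whose tail is in $T(j)$ or is the ground. Together with $r_b(\pi)\ge0$, this gives
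\[
\beta_bP_w^{j-1}\le c_b+\alpha_bP_v^j .
\]
By monotonicity, one of the $\lceil nBH\Delta/\theta\rceil+1$ largest values of $j\le k_2$ satisfies $\|P^j-P^{j-1}\|_\infty\le\theta/(H\Delta)$. For this $j$, all these arcs have $r_b(P^j)\ge-\theta/H$. Arcs into the ground have $r_b(P^j)\ge r_b(\pi)\ge0$.

By (R), a single vector of $\Pi$ restricts to caps on $T(j)$ for all components. The same argument gives floors. So there are caps and floors on $T(k_3)$, where $k_3=N-\poly$, for which $\rho$ is admissible. Lemma~\ref{error}, applied to the root with $\ell=k=k_3$, and Lemma~\ref{tree} give
\[
|\hat x^N_{e_0}-x^*_{e_0}|\le(M+N)^{J'}\rho^{(k_3-J')^+}.
\]
This implies the stated bound when $\kappa$ is large enough. Finally, a ratio-balanced instance has no critical cycle by Lemma~\ref{basic}(b).
\end{proof}

A \emph{circuit} of $A$ is a nonzero vector $g\in\ker A$ of minimal support. There are finitely many circuits up to scaling. We call $c$ \emph{generic} if $c^{\mathsf T}g\ne0$ for all of them.

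\begin{corollary}\label{generic}
\leavevmode
\begin{enumerate}
\item[(a)] If $c$ is generic, every feasible instance is regular, whatever $f$ and $u$ are.
\item[(b)] On a regular instance, the error is at most $\varepsilon\in(0,1)$ for all $N\ge\poly+2n\Delta^3\ln(1/\varepsilon)$. If the data are integers, then after $\poly$ iterations $x_e^*$ is the fraction with denominator at most $\Delta$ that is nearest to $\hat x_e^N$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) A circuit supported on edges that are tight for one price vector has cost zero. So for generic $c$ such edges have independent columns. This excludes ties. It also gives uniqueness, since the difference of two optima is a kernel vector supported on the edges that are tight for an optimal price vector.

(b) For $N\ge\poly$ we have $N^{N_0}\bar\rho^{\,N-N_0}\le\exp(-N/(2n\Delta^3))$. For integer data, the coordinates of the vertex $x^*$ have denominators at most $\Delta$, and distinct fractions of this kind differ by at least $\Delta^{-2}$.
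\end{proof}

A sufficiently small change of $c$ creates no new optimal vertices. Hence, on any feasible instance, BP converges to an optimal flow of the original problem after almost every sufficiently small perturbation of the costs.

\begin{proposition}\label{sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\lambda\in(0,1)$ there is a regular instance with $\rho=\lambda$ and $\|\hat x^N-x^*\|_\infty=\rho^N$ for all $N$.
\item[(b)] There is an instance with five vertices, six edges and a unique optimum, in which an edge $e$ has $x_e^*=0$ but $\hat x_e^N=1$ for all $N\ge2$.
\end{enumerate}
In both cases the beliefs in question have unique minimizers.
\end{proposition}

\begin{proof}
In both examples $f=0$ and $u=1$. Summing the balance constraints shows that the lossy edges carry no flow, and hence that $x^*=0$ is the only feasible flow.

(a) Take a directed triangle whose edges have coefficient $1$ at the tail, coefficient $-\lambda$ at the head, and cost $-1$. There is no tie. The triangle is tight for the constant price $1/(1-\lambda)$, so $\rho=\lambda$. The computation tree is a path of $2N+1$ edges, and its feasible flows are $(s,\lambda s,\dots,\lambda^{2N}s)$ with $0\le s\le1$. The unique optimum is $s=1$, with root value $\lambda^N$.

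(b) Take two directed triangles with one common vertex $o$. In each triangle the three edges, starting from $o$, have costs $-1,0,0$. All coefficients are $\pm1$, except that the two edges entering $o$ have coefficient $-1/2$ there. Let $e$ be a middle edge.

In $T_e^N$, the edges of one copy of a triangle carry equal flows, also when the copy is cut off at level $N$. We treat each such copy as a single \emph{link}. Apart from the root link, a link is \emph{inward} or \emph{outward} according to whether it is directed toward or away from the root. Number the generations of interior copies of $o$ by $j=1,2,\dots$, starting with the deepest. Give generation $j$ the price $p_j=2-2^{1-j}$, and give non-interior vertices the price $p_0=0$. The reduced costs of the links are:
\begin{itemize}
\item $-1+p_j-p_{j-1}/2=0$ for an outward link leaving generation $j$;
\item $-1+p_{j-1}-p_j/2<0$ for an inward link entering generation $j\ge2$;
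\item at most $-1/2$ for an inward link entering generation $1$;
\item $-1+p_j/2<0$ for the root link, where $j$ is the top generation.
\end{itemize}
Put flow $1$ on the root link and on all inward links. Assign the outward links starting from the root, as follows. If the link from a copy of $o$ toward the root leaves that copy, its unit of flow is supplied exactly by two inward links, and the outward link gets $0$. Otherwise the copy receives at most $1/2+1/2$, which we send along one of its outward links.

This flow is feasible and complementary to the prices, so both are optimal. The root link has negative reduced cost, so it carries flow $1$ in every optimal solution.
\end{proof}

In (b) the six edges form a tie, for the price $2$ at $o$ and $1$ elsewhere. So a single tie with just one more edge than vertices can make BP converge to a wrong value.

Finally, let the one or two nonzero entries in each column of $A$ have arbitrary signs. The linear program, the graph and the algorithm are defined as before. For a cycle in which $e_i$ joins $v_i$ to $v_{i+1}$, define the \emph{signed gain} as $\prod_i(-a_{v_{i+1}}^{e_i}/a_{v_i}^{e_i})$. In a flow network it is always positive. For an odd cycle in a matching problem it equals $-1$, and this is the source of the known failures of BP for matchings \cite{smw}. For almost all costs, such cycles are the only obstruction.

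\begin{theorem}\label{signs}
Let every column of $A$ have one or two nonzero entries.
\begin{enumerate}
\item[(a)] Suppose no cycle has signed gain $-1$. Then for all $c$ outside a finite union of hyperplanes depending only on $A$, and for all $f,u$ making the program feasible, the optimum is unique and $\hat x^N$ converges to it geometrically.
\item[(b)] Suppose some cycle has signed gain $-1$. Then there are $f,u$ with exactly one feasible point such that, for every $c$ without zero entries, $\hat x^N$ does not converge to that point.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We pass to a double cover, as in \cite{hochbaum}; see \cite{bbcz} for its use with BP. Its vertices are $(v,s)$ with $s=\pm1$. An edge $e$ with ends $v,w$ has two copies $(e,s)$, where $(e,s)$ joins $(v,s\sgn a_v^e)$ to $(w,-s\sgn a_w^e)$. A half-edge at $v$ has one copy at each $(v,s)$. All data are copied, so by induction BP computes the same messages on the cover as on $G$. Multiplying the constraint at $(v,s)$ by $s$ changes no message and turns the cover into an instance of \eqref{GMNF}, with a matrix $\tilde A$.

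A circuit $g$ of $\tilde A$ has cost $c^{\mathsf T}\bar g$, where $\bar g_e=g_{(e,1)}+g_{(e,-1)}$. We claim that $\bar g\ne0$. The support of $g$ is connected. If it has $k$ vertices, its rank is $k-1$ or $k$, so it has $k$ or $k+1$ edges.

Suppose $\bar g=0$. Then the support is invariant under $s\mapsto-s$, so its numbers of vertices and edges are both even, and both equal $k$. Each vertex of the support meets at least two of its edges, so the support is a cycle. It covers a cycle $C$ of $G$ twice. By the balance equations, one turn around $C$ multiplies $g$ by the signed gain of $C$. It also leads from $(e,s)$ to $(e,-s)$. So this signed gain is $-1$, a contradiction.

Thus, outside the hyperplanes $c^{\mathsf T}\bar g=0$, the copied costs are generic for $\tilde A$. By Corollary~\ref{generic}, BP converges geometrically to the unique optimum on the cover. Being unique, this optimum is invariant under $s\mapsto-s$. It is therefore the lift of the unique optimum on $G$.

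(b) Let $C$ have signed gain $-1$. Put $u=2$ on $C$ and $u=0$ elsewhere, and let $f=A\mathbf 1_C$. The columns of $C$ are independent, so $\mathbf 1_C$ is the only feasible point.

Take $e\in C$ and let $N$ be a positive multiple of $|C|$. In $T_e^N$, the path of $2N+1$ edges that unwraps $C$ through the root is decoupled from the rest of the tree by the zero capacities. Its feasible flows are $1+sg_i$, $-N\le i\le N$, where $g_0=1$ and $g_{i+|C|}=-g_i$. The parameter ranges over $|s|\le1/\omega$, where $\omega=\max_i|g_i|$ does not depend on $N$. In the slope of the cost with respect to $s$, the first $2N$ terms cancel and the last is $\pm c_e\ne0$. Hence $|\hat x_e^N-1|=1/\omega$ for all such $N$.
\end{proof}

\section{CONCLUSIONS}

Min-Sum Belief Propagation solves generalized flow problems with arbitrary gains, provided that the optimum is unique and no unbalanced residual component contains a tie. Gains change its behavior in two ways. Convergence is in general geometric rather than finite, at a rate controlled by the critical cycles. Uniqueness of the optimum no longer suffices, although a generic perturbation of the costs restores convergence.

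We have not optimized the threshold $N_0$, and we do not claim to improve the iteration counts of \cite{gsw,rmc} on ratio-balanced networks. The condition number $\Delta$ can be exponential in the input length, and we count iterations rather than the work needed to store and update messages. Our bounds therefore do not compete with the strongly polynomial centralized algorithm of \cite{dknov}. It remains open whether the smoothed analysis of \cite{bcmr} extends to networks with gains.

\begin{thebibliography}{99}

\bibitem{pearl} J.~Pearl, \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem{wj} M.~J. Wainwright and M.~I. Jordan, ``Graphical models, exponential families, and variational inference,'' \emph{Foundations and Trends in Machine Learning}, vol.~1, pp.~1--305, 2008.

\bibitem{bss} M.~Bayati, D.~Shah, and M.~Sharma, ``Max-product for maximum weight matching: Convergence, correctness, and LP duality,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, pp.~1241--1251, 2008.

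\bibitem{bbcz} M.~Bayati, C.~Borgs, J.~Chayes, and R.~Zecchina, ``Belief-propagation for weighted $b$-matchings on arbitrary graphs and its relation to linear programs with integer solutions,'' arXiv:0709.1190.

\bibitem{smw} S.~Sanghavi, D.~Malioutov, and A.~Willsky, ``Belief propagation and LP relaxation for weighted matching in general graphs,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, 2011.

\bibitem{gsw} D.~Gamarnik, D.~Shah, and Y.~Wei, ``Belief propagation for min-cost network flow: Convergence and correctness,'' \emph{Operations Research}, vol.~60, pp.~410--428, 2012.

\bibitem{bcmr} T.~Brunsch, K.~Cornelissen, B.~Manthey, and H.~R\"oglin, ``Smoothed analysis of belief propagation for minimum-cost flow and matching,'' arXiv:1211.3299.

\bibitem{eh} G.~Even and N.~Halabi, ``Analysis of the min-sum algorithm for packing and covering problems via linear programming,'' arXiv:1302.3518.

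\bibitem{ps} S.~Park and J.~Shin, ``Convergence and correctness of max-product belief propagation for linear programming,'' arXiv:1412.4972.

\bibitem{mvr} C.~C. Moallemi and B.~Van Roy, ``Convergence of the min-sum algorithm for convex optimization,'' arXiv:0705.4253.

\bibitem{rt} P.~Rebeschini and S.~Tatikonda, ``A new approach to Laplacian solvers and flow problems,'' arXiv:1611.07138.

\bibitem{rmc} A.~Riazanov, Y.~Maximov, and M.~Chertkov, ``Belief propagation min-sum algorithm for generalized min-cost network flow,'' in \emph{Proc. American Control Conference}, 2018; arXiv:1710.07600.

\bibitem{gk} F.~Glover and D.~Klingman, ``On the equivalence of some generalized network problems to pure network problems,'' \emph{Mathematical Programming}, vol.~4, pp.~269--278, 1973.

\bibitem{topkis} D.~M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Operations Research}, vol.~26, pp.~305--321, 1978.

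\bibitem{hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Research Nat. Bur. Standards}, vol.~49, pp.~263--265, 1952.

\bibitem{hochbaum} D.~S. Hochbaum, ``Monotonizing linear programs with up to two nonzeroes per column,'' \emph{Operations Research Letters}, vol.~32, pp.~49--58, 2004.

\bibitem{gt} A.~J. Goldman and A.~W. Tucker, ``Theory of linear programming,'' in \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956, pp.~53--97.

\bibitem{dknov} D.~Dadush, Z.~K. Koh, B.~Natura, N.~Olver, and L.~A. V\'egh, ``A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column,'' in \emph{Proc. STOC}, 2024, pp.~1561--1572.

\end{thebibliography}

\end{document}
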